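# A SHORT PROOF OF NULL-REGION CONSISTENCY FOR TIME-VARYING PARTIAL CORRELATION NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network observed over time, one wants to know when each edge is absent. The main theorem of Xue, Shu and Qu (2020) states that a spline estimator with an overlapping group penalty recovers these null regions. We give a short, self-contained proof for the adaptive group LASSO, with a fixed number of nodes and independent observations. It rests on one inequality for band matrices and two perturbations of the minimizer, and needs neither an oracle estimator nor a separation condition. The original statement does not quantify the accuracy of the initial estimator or the number of moments. We quantify both, and show by example that neither requirement can be dropped. The same argument shows that the accompanying $L_2$ rate needs two additional terms in general.

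*Key words and phrases:* Adaptive group LASSO; B-spline; Band matrix; Dynamic network; Model selection consistency.

## 1. Introduction

In brain imaging and genomic studies, two variables may be associated during some periods and unrelated during others. Xue, Shu and Qu (2020), hereafter XSQ, extend the joint regression method of Peng et al. (2009) to this setting. They expand each partial correlation in B-splines and penalize, as a group, the coefficients that act on each knot interval. Their main result, Theorem 3, says that with probability tending to one the estimated null region contains the true one, and that the excess shrinks to the empty set.

Related work on locally sparse estimation includes Zhou et al. (2013) and Lin et al. (2017) for functional linear models, Wang and Kai (2015) for nonparametric regression, and Zhong et al. (2022) for varying-coefficient models. For general overlapping groups, Jenatton et al. (2011) prove support recovery under an irrepresentable-type condition and a lower bound on the nonzero coefficients. However, the present problem assumes no irrepresentable condition, and the signal decays to zero at the edge of a null region. XSQ therefore proceed through an oracle estimator that knows the null regions.

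We work directly with the penalized minimizer. First, we move one coefficient towards a thresholded version of its true value. With an inequality for band matrices, this bounds the error and the gradient of the loss in every coordinate. Second, we shrink all heavily penalized groups by a common factor, which shows that they are already zero. No subgradient of the overlapping penalty is constructed, no matrix is inverted, and the edge of a null region needs no separate treatment.

The tools have precedents. The quantity $\max_a x_a(Hx)_a$ was used by Mathias and Pang (1990) to bound errors in complementarity problems. We estimate it with exponential weights, a device of Combes and Thomas (1973). Uniform stability of unpenalized spline projections is studied by Demko (1977) and Huang (2003). Lebair et al. (2013) and Peng (2026) obtain uniform bounds for other nonlinear estimators, by complementarity methods and by local perturbations, respectively. Comparing the gradient with the slope of the penalty is the usual route to exact zeros (Fan and Li 2001; Zou 2006), and our truncation argument is also standard (e.g., Chen and Christensen 2015).

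Two qualifications are needed. First, XSQ ask only for a "consistent" initial estimator and a "sufficiently large" moment. Their Theorem 3 is false if consistency is all that is required, or if the moment order is unrelated to the number of knots. We prove its full conclusion with these hypotheses made explicit in C3 and C9 below. Their whole range of tuning parameters is covered if the adaptive exponent is at least one and the initial estimator is uniformly accurate at their nominal rate. It is also covered if the exponent exceeds one and the initial estimator is least squares. Second, the $L_2$ rates in their Theorems 1 and 2 do not hold in the stated generality, so we prove corrected versions.

We follow the numbering of their accepted manuscript. We have not had access to its supplement, and our comparison is with the route described in the article.

Section 2 defines the estimator. Section 3 states the conditions and results. Section 4 gives the counterexamples, and Section 5 is a brief discussion. All proofs are in the Supplementary Materials, which follow Section 5.

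## 2. Time-varying networks

Let $\mathbf y(t)\in\mathbb R^p$, $t\in I=[0,1]$, have mean zero and covariance $\Sigma(t)$, with $p$ fixed. Write $\Sigma^{-1}=(\sigma^{ij})$. The partial correlations are $\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$, and their null regions are $E^{ij}=\{t:\rho^{ij}(t)=0\}$.

There are $n$ subjects with $m$ measurements each. XSQ take the regression errors to be independent over time, and the error vector is an invertible linear transform of $\mathbf y(t)$. Accordingly, the data are $M=nm$ independent copies $(T_s,Y_s)$ of a pair $(T,Y)$, where $Y$ given $T=t$ is distributed as $\mathbf y(t)$.

Let $N=N_n\to\infty$ interior knots divide $I$ into closed intervals $I_1,\dots,I_{N+1}$. Let $B_1,\dots,B_{N+q+1}$ be the B-splines of fixed degree $q\ge1$. They are nonnegative, they sum to one, and only $B_h,\dots,B_{h+q}$ are nonzero on $I_h$. For quasi-uniform knots,
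$$
c\|x\|^2\le N\Big\|\sum_h x_hB_h\Big\|_2^2\le C\|x\|^2\quad\text{for all }x \tag{2.1}
$$
(DeVore and Lorentz 1993, Chapter 5). Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the norm of $L_2(I)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

A coefficient vector $\beta$ has coordinates $a=(i,j,h)$ with $i<j$, and we write $h(a)=h$. It defines the splines $g_\beta^{ij}=\sum_h\beta_{(i,j,h)}B_h$. The group of the pair $(i,j)$ on $I_h$ is $G=\{(i,j,h),\dots,(i,j,h+q)\}$. Thus $\beta_G=0$ implies $g_\beta^{ij}=0$ on $I_h$, and each coordinate lies in at most $q+1$ groups.

Given estimators $\hat\sigma^{ii}$ and weight functions $w_i$, define, with $v^{ji}=v^{ij}$,
$$
\ell(v;t,y)=\frac12\sum_{i=1}^p w_i(t)\Big(y_i-\sum_{j\ne i}v^{ij}\sqrt{\hat\sigma^{jj}(t)/\hat\sigma^{ii}(t)}\,y_j\Big)^2 .
$$
The criterion (2.2) of XSQ, multiplied by $N$, is
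$$
L(\beta)+\sum_G W_G\|\beta_G\|,\qquad L(\beta)=\frac NM\sum_{s=1}^M\ell\big(g_\beta(T_s);T_s,Y_s\big). \tag{2.2}
$$
Their adaptive group LASSO uses an initial estimator $\tilde\beta$, an exponent $r>0$, and the penalty weights
$$
W_G=N\lambda_n\|\tilde\beta_G\|^{-r}. \tag{2.3}
$$
We allow $W_G=\infty$, with $\infty\cdot0=0$. Let $\hat\beta$ minimize (2.2), and put $\hat\rho^{ij}=g^{ij}_{\hat\beta}$ and $\hat E^{ij}=\{t:\hat\rho^{ij}(t)=0\}$.

## 3. Asymptotic theory

We write $x_n\ll y_n$ for $x_n/y_n\to0$, and "with high probability" for "with probability tending to one". Set
$$
\alpha_n=\sqrt{N/M}+N^{-1},\qquad \omega_n=\sqrt{N\log M/M},\qquad \delta_n=\omega_n+N^{-1}.
$$
Choose a point $\xi_h$ in the support of each $B_h$, and let $\beta^0_{(i,j,h)}=\rho^{ij}(\xi_h)$. Conditions C1–C8 are numbered as in XSQ.

**C1:** The $w_i$ are nonrandom and lie between two positive constants, or else $w_i=\hat\sigma^{ii}$.

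**C2:** With high probability, $e_n:=\max_i\sup_t|\hat\sigma^{ii}(t)-\sigma^{ii}(t)|\le C\omega_n$.

**C3:** The eigenvalues of $\Sigma(t)$ lie between two positive constants. Also, $\sup_t\mathbb E\|\mathbf y(t)\|^l<\infty$ for some $l>4$ large enough that $N\log M=O(M^{1-4/l})$.

**C4:** The density of $T$ lies between two positive constants on $I$.

**C5:** Each $\rho^{ij}$ is Lipschitz.

**C6:** Each nonempty $E^{ij}$ is a closed interval, and $|\rho^{ij}(t)|\ge c\,\mathrm{dist}(t,E^{ij})$ on $I$.

**C7:** The ratio of the longest to the shortest knot interval is bounded.

**C8:** $\alpha_n\delta_n\ll N\lambda_n\ll\alpha_n$.

**C9:** $\|\tilde\beta-\beta^0\|_\infty=O_p(\zeta_n)$ for some $\zeta_n\in[N^{-1},\delta_n]$ with $\zeta_n^r\delta_n\ll N\lambda_n$.

Condition C3 says how large the moment must be. A finite $l$ suffices whenever $N=O(M^{1-\epsilon})$ for some $\epsilon>0$. Condition C8 is equivalent to the three limits required by XSQ.

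Condition C5 is weaker than their assumption of continuous differentiability. This matters, because a continuously differentiable function cannot leave a nondegenerate null interval with nonzero slope. Condition C6 follows from their lower bound on the slope just outside $E^{ij}$, by the mean value theorem and compactness. We use C6 only for rates. By C5 and C7,
$$
\sup_t|g^{ij}_{\beta^0}(t)-\rho^{ij}(t)|\le C/N. \tag{3.1}
$$

Condition C9 quantifies the consistency of the initial estimator. Under C1–C5, C7 and C8, it holds in each of the following cases.

1. $r\ge1$, and $\tilde\beta$ is any estimator with $\|\tilde\beta-\beta^0\|_\infty=O_p(\alpha_n)$.
2. $r>1$, and $\tilde\beta$ is the least squares estimator, that is, the minimizer of $L$.
3. $r=1$, $\tilde\beta$ is the least squares estimator, and $\lambda_n\gg\log M/M$.

The last inequality follows from C8 when $N^3\log M=O(M)$. This includes the choice $N\asymp n^{1/(2q+3)}$ recommended by XSQ.

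We first state a result for arbitrary penalty weights. Define
$$
V_a=\sum_{G\ni a}W_G,\qquad \pi_a=\min(|\beta^0_a|,V_a).
$$
The vector $\pi$ measures the bias caused by the penalty.

**Theorem 1.** *Assume C1–C5 and C7. There is a constant $K$ such that the following holds with high probability, simultaneously for all weights $W_G\in[0,\infty]$. The criterion (2.2) has a unique minimizer and, with $\eta=K(\delta_n+\|\pi\|_\infty)$, for all $i<j$:*

*(a) $\|\hat\beta-\beta^0\|_\infty\le\eta$ and $\sup_t|\hat\rho^{ij}(t)-\rho^{ij}(t)|\le\eta$;*

*(b) $\hat\beta_G=0$ for every group with $W_G>\eta$;*

*(c) $\|\hat\rho^{ij}-\rho^{ij}\|_2\le O_p(\alpha_n)+K(e_n+N^{-1/2}\|\pi\|)$.*

For the adaptive weights (2.3), put
$$
\kappa_n=(N\lambda_n)^{1/(r+1)},\qquad u_n=\max(\kappa_n,\delta_n),\qquad b_n=(N\lambda_n/u_n)^{1/r}.
$$
Then $b_n\le\kappa_n\le u_n$, and $u_n\to0$ under C3 and C8. The next result gives the conclusion of Theorem 3 of XSQ.

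**Theorem 2.** *Assume C1–C5 and C7–C9, and use the weights (2.3). With high probability, for all $i<j$, we have $\sup_t|\hat\rho^{ij}(t)-\rho^{ij}(t)|\le Cu_n$ and*
$$
E^{ij}\subset\{t:|\rho^{ij}(t)|\le cb_n\}\subset\hat E^{ij}\subset\{t:|\rho^{ij}(t)|\le Cu_n\}. \tag{3.2}
$$
*Hence $\hat E^{ij}\setminus E^{ij}$ lies in the nonrandom set $D_n^{ij}=\{t:0<|\rho^{ij}(t)|\le Cu_n\}$. The sets $D_n^{ij}$ converge to the empty set, and their Lebesgue measure tends to zero. Under C6, this measure is $O(u_n)$.*

**Theorem 3.** *Assume C1–C9, and use the weights (2.3) with $r\ge1$. Then, for all $i<j$,*
$$
\|\hat\rho^{ij}-\rho^{ij}\|_2=O_p(\alpha_n+e_n+\kappa_n^{3/2}).
$$
*If $E^{ij}$ is neither empty nor all of $I$, then $\|\hat\rho^{ij}-\rho^{ij}\|_2\ge cb_n^{3/2}$ with high probability.*

Theorem 3 gives the rate $O_p(\alpha_n)$ of Theorem 2 of XSQ when $e_n=O_p(\alpha_n)$ and $\kappa_n^{3/2}=O(\alpha_n)$. The first condition is automatic if $N^3\log M=O(M)$. For $r=1$, the second reads $N\lambda_n=O(\alpha_n^{4/3})$, which is compatible with C8.

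Their oracle estimator is a special case of Theorem 1. It has infinite weights on groups within $O(1/N)$ of the null regions and zero weights elsewhere, so $\|\pi\|_\infty=O(1/N)$. Its uniform error is therefore $O_p(\delta_n)$, and its $L_2$ error is $O_p(\alpha_n+e_n)$.

## 4. Examples

In this section we show why the qualifications in Section 1 are needed. Take $p=2$, $q=1$, equally spaced knots, uniform $T$ and unit variances, and drop the superscript $12$. Unless stated otherwise, $w_i=1$, $\hat\sigma^{ii}=\sigma^{ii}$, and $Y$ is independent of $T$.

**Example 1 (initial estimator).** Let $Y_1$ be a random sign and $Y_2$ an independent standard normal variable. Take $N=\lfloor M^{1/2}\rfloor$, $\lambda_n=(\log M)^{3/4}/M$, $0\le r\le1$, and the least squares initial estimator. Then C1–C8 hold and $\tilde\beta$ is uniformly consistent, but $P(E\subset\hat E)\to0$. The case $r=0$ is the ordinary group LASSO. The same failure occurs for SCAD.

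**Example 2 (moments).** Fix $l>4$. Let $Y=R(\varepsilon_1,\varepsilon_2)$, where $R>0$ and the random signs $\varepsilon_1,\varepsilon_2$ are independent, $\mathbb ER^2=1$, and $P(R>x)\asymp x^{-2l}$ as $x\to\infty$. Take any $N\ge M^{1-1/(2l)}$ and $\lambda_n$ satisfying C8, with $r=1$ and $\tilde\beta_a=\alpha_n$ for all $a$. All conditions hold except the relation between $l$ and $N$ in C3, and $\limsup P(E\subset\hat E)\le1/2$.

**Example 3 (the term $\kappa_n^{3/2}$).** Given $T=t$, let $Y$ be Gaussian with correlation $\rho(t)=t-1/2$. Take $N=\lfloor M^{1/5}\rfloor$, $N\lambda_n=N^{-7/6}$, $r\ge1$, and the least squares initial estimator. Then C1–C9 hold, but $\|\hat\rho-\rho\|_2\ge cN^{-7/8}\gg\alpha_n$ with high probability.

**Example 4 (the term $e_n$).** Let $Y_1,Y_2$ be random signs with correlation $1/2$. Take $(w_1,w_2)=(1,2)$, $\hat\sigma^{22}=(1+\omega_n)^2\sigma^{22}$, $N=\lfloor M^{1/2}\rfloor$, $\tilde\beta=\beta^0$, $r=1$ and $N\lambda_n=\alpha_n^{3/2}$. Then C1–C9 hold and $\kappa_n^{3/2}\ll\alpha_n$, but $\|\hat\rho-\rho\|_2\ge c\omega_n\gg\alpha_n$ with high probability. The same lower bound holds for the oracle estimator, which here is unpenalized.

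## 5. Discussion

The proof uses only elementary properties of the penalty. It is Lipschitz in each coordinate, it does not increase when a coordinate moves towards zero, and each of its terms is homogeneous. Overlap between groups affects none of these properties. Independence enters the proofs of the theorems only through Lemma 2, so an extension to longitudinal dependence requires only a new proof of that lemma.

## Supplementary Materials

### S1. Two lemmas

**Lemma 1.** *Suppose that $H_{aa'}=0$ when $|h(a)-h(a')|>q$, that $|H_{aa'}|\le C_0$ for all $a,a'$, and that $x^\top Hx\ge c_0\|x\|^2$ for all $x$, where $c_0>0$. Then*
$$
\max_a x_a(Hx)_a\ge c\|x\|_\infty^2\quad\text{for all }x,
$$
*where $c>0$ depends only on $c_0,C_0,p$ and $q$.*

*Proof.* Each row and each column of $H$ has at most $k=(2q+1)p^2$ nonzero entries. Define $\epsilon>0$ by $kC_0(e^{q\epsilon}-1)=c_0/2$. Choose $a_0$ with $|x_{a_0}|=\|x\|_\infty$, and set
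$$
\theta_a=e^{-\epsilon|h(a)-h(a_0)|},\qquad z_a=\theta_ax_a.
$$
Whenever $H_{aa'}\ne0$, we have $|\theta_a/\theta_{a'}-1|\le e^{q\epsilon}-1$. Therefore
$$
\sum_a\theta_a^2\,x_a(Hx)_a=\sum_{a,a'}\frac{\theta_a}{\theta_{a'}}H_{aa'}z_az_{a'}\ge z^\top Hz-\frac{c_0}2\|z\|^2\ge\frac{c_0}2\|x\|_\infty^2 .
$$
Since $\sum_a\theta_a^2\le p^2/(1-e^{-2\epsilon})$, the result follows. ∎

**Lemma 2.** *Assume C1–C5 and C7. With high probability, the Hessian $H$ of the quadratic function $L$ satisfies the hypotheses of Lemma 1 with constants independent of $n$, and*
$$
\|\nabla L(\beta^0)\|_\infty\le C\delta_n,\qquad N^{-1/2}\|\nabla L(\beta^0)\|\le O_p(\alpha_n)+Ce_n .
$$

*Proof.* Write $\mathbb S\phi=(N/M)\sum_s\phi(T_s,Y_s)$. Consider $O(N)$ nonrandom functions $\phi$, each satisfying $|\phi(t,y)|\le CB_h(t)\|y\|^2$ for some $h$. We claim that, with high probability,
$$
\max_\phi|\mathbb S\phi-N\,\mathbb E\phi|\le C\omega_n. \tag{S1}
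$$

Since $\mathbb EB_h(T)\le C/N$, we have $\mathbb E\phi^2\le C/N$. Let $\bar\phi=\phi\,1\{\|Y\|^l\le M\}$. Outside an event of probability at most $MP(\|Y\|^l>M)\to0$, we have $\mathbb S\phi=\mathbb S\bar\phi$ for all $\phi$. Also,
$$
N\,\mathbb E|\phi-\bar\phi|\le CM^{-(l-2)/l}\le C\omega_n.
$$
The variable $N\bar\phi$ has variance at most $CN$, and by C3 it is bounded by $CNM^{2/l}\le CN/\omega_n$. Bernstein's inequality gives, for $x>0$,
$$
P\big(|\mathbb S\bar\phi-N\,\mathbb E\bar\phi|>x\omega_n\big)\le2M^{-cx^2/(1+x)}.
$$
A union bound with a large fixed $x$ proves (S1).

Let $\hat U$ be the gradient of $\ell(\cdot\,;T,Y)$ at $\rho(T)$, and let $\hat A$ be its Hessian. For $a=(i,j,h)$ and $a'=(i',j',h')$,
$$
H_{aa'}=\mathbb S\big(B_hB_{h'}\hat A_{ij,i'j'}\big),\qquad
\nabla_aL(\beta^0)=\mathbb S\big(B_h[\hat U+\hat A(g_{\beta^0}-\rho)]_{ij}\big).
$$
In particular, $H_{aa'}=0$ when $|h-h'|>q$.

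Define $U$ and $A$ in the same way, with $\sigma$ in place of $\hat\sigma$. Their entries are quadratic forms in $Y$ with bounded coefficients. By C1–C3, with high probability the entries of $\hat U-U$ and $\hat A-A$ are bounded by $Ce_n\|Y\|^2$.

At the true parameters, the $i$th residual in $\ell$ is $(\Sigma^{-1}Y)_i/\sigma^{ii}$. Given $T$, it is uncorrelated with $Y_j$ for $j\ne i$. Hence $\mathbb E(U\mid T)=0$. By C1 and C3,
$$
v^\top\mathbb E(A\mid T)v\ge c\sum_i\mathbb E\Big[\Big(\sum_{j\ne i}v^{ij}\sqrt{\sigma^{jj}/\sigma^{ii}}\,Y_j\Big)^2\,\Big|\,T\Big]\ge c\|v\|^2 .
$$

Now apply (S1) to three families of functions.

- The functions $B_h\|Y\|^2$ give $\mathbb S(B_h\|Y\|^2)\le C$. Hence $|H_{aa'}|\le C$ and, by (3.1),
$$|\nabla_aL(\beta^0)-\mathbb S(B_hU_{ij})|\le C(e_n+N^{-1}).$$
- The functions $B_hU_{ij}$ have mean zero, which gives the first gradient bound. The second follows from $\mathbb E\{\mathbb S(B_hU_{ij})\}^2\le CN/M$ and Markov's inequality.
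- The functions $B_hB_{h'}A_{ij,i'j'}$ with $|h-h'|\le q$ show that $H_{aa'}$ is within $C\omega_n$ of $H^0_{aa'}=N\,\mathbb E(B_hB_{h'}A_{ij,i'j'})$. Both matrices are banded, so $H-H^0$ has operator norm $O(\omega_n)=o(1)$.

Finally, $x^\top H^0x=N\,\mathbb E\{g_x(T)^\top Ag_x(T)\}\ge c\|x\|^2$ by C4 and (2.1). ∎

### S2. Proofs of the theorems

**Proof of Theorem 1.** We work on the event of Lemma 2, which does not involve the penalty weights. The criterion is strongly convex, lower semicontinuous and finite at zero, so it has a unique minimizer. Groups of infinite weight vanish at $\hat\beta$ and remain zero under both perturbations below.

*Step 1: moving one coordinate.* Let $\beta^*_a=\beta^0_a$ if $|\beta^0_a|>V_a$, and $\beta^*_a=0$ otherwise. Then $|\beta^*_a-\beta^0_a|\le\pi_a$. Put $d=\hat\beta-\beta^*$.

Replace the single coordinate $\hat\beta_a$ by $\hat\beta_a-\epsilon d_a$, where $0<\epsilon<1$. If $\beta^*_a=0$, the coordinate moves towards zero and the penalty does not increase. Otherwise $V_a=\pi_a$, and the penalty increases by at most $\epsilon\pi_a|d_a|$. Since $\hat\beta$ is the minimizer, letting $\epsilon\downarrow0$ gives $d_a\nabla_aL(\hat\beta)\le\pi_a|d_a|$ in both cases. As $\nabla L(\hat\beta)=\nabla L(\beta^*)+Hd$, we obtain
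$$
d_a(Hd)_a\le f_a|d_a|\quad\text{for all }a,\qquad\text{where } f_a=\pi_a+|\nabla_aL(\beta^*)|. \tag{S2}
$$

The matrix $H$ is banded with bounded entries, and $\nabla L(\beta^*)=\nabla L(\beta^0)+H(\beta^*-\beta^0)$. Hence
$$
\|f\|_\infty\le C(\delta_n+\|\pi\|_\infty),\qquad \|f\|\le\|\nabla L(\beta^0)\|+C\|\pi\|.
$$
Taking the maximum over $a$ in (S2) and using Lemma 1 gives $\|d\|_\infty\le C\|f\|_\infty$. With (3.1), this proves (a). Summing (S2) over $a$ gives $\|d\|\le C\|f\|$. With (2.1), (3.1) and Lemma 2, this proves (c).

*Step 2: shrinking the heavily penalized groups.* Step 1 gives $\|\nabla L(\hat\beta)\|_\infty\le C\|f\|_\infty$. Enlarge $K$ so that $\sqrt{q+1}\,\|\nabla L(\hat\beta)\|_\infty\le\eta$.

Let $Z$ be the union of the groups with $W_G>\eta$, and multiply the coordinates of $\hat\beta$ in $Z$ by $1-\epsilon$. The norm of each of these groups is multiplied by $1-\epsilon$, and no other group norm increases. Letting $\epsilon\downarrow0$, minimality and the Cauchy–Schwarz inequality give
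$$
\sum_{G:\,W_G>\eta}W_G\|\hat\beta_G\|\le\|\nabla L(\hat\beta)\|_\infty\sum_{a\in Z}|\hat\beta_a|\le\eta\sum_{G:\,W_G>\eta}\|\hat\beta_G\| .
$$
This forces $\hat\beta_G=0$ whenever $W_G>\eta$, which is (b). ∎

**Proof of Theorem 2.** By C9, $N\lambda_n\gg\zeta_n^r\delta_n\ge\zeta_n^{r+1}$. Therefore
$$
b_n=\min\{\kappa_n,(N\lambda_n/\delta_n)^{1/r}\}\gg\zeta_n,
$$
and $\Delta:=\|\tilde\beta-\beta^0\|_\infty+N^{-1}=o_p(b_n)$. In particular, $\Delta\le\kappa_n$ with high probability.

If $|\beta^0_a|\le2\kappa_n$, then $\pi_a\le2\kappa_n$. Otherwise, every group containing $a$ has $\|\tilde\beta_G\|\ge|\beta^0_a|/2$, so $\pi_a\le V_a\le(q+1)\kappa_n(2\kappa_n/|\beta^0_a|)^r$. In both cases,
$$
\pi_a\le C\kappa_n\big(1+|\beta^0_a|/\kappa_n\big)^{-r}. \tag{S3}
$$
Thus $\eta\le K_1u_n$ for a constant $K_1$. Theorem 1(a) gives the uniform error bound, and with it the last inclusion in (3.2).

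Next, set $c=K_1^{-1/r}/(2\sqrt{q+1})$. Suppose that $t\in I_h$ and $|\rho^{ij}(t)|\le cb_n$, and let $G$ be the group of $(i,j)$ on $I_h$. By C5 and C7, with high probability and for all such $t$ at once,
$$
\|\tilde\beta_G\|\le\sqrt{q+1}\,(cb_n+C\Delta)<K_1^{-1/r}b_n .
$$
Hence $W_G>K_1N\lambda_n/b_n^r=K_1u_n\ge\eta$. Theorem 1(b) gives $\hat\rho^{ij}(t)=0$, which completes (3.2).

Since $u_n\to0$, each $t$ belongs to only finitely many of the sets $D_n^{ij}$. Their measure tends to zero by dominated convergence. Under C6, $D_n^{ij}$ lies within $O(u_n)$ of the endpoints of $E^{ij}$, or is eventually empty if $E^{ij}$ is empty. ∎

**Verification of C9 in cases 1–3.** In case 1, take $\zeta_n=\alpha_n$ and use C8. In cases 2 and 3, Theorem 1(a) with zero weights gives the rate $\zeta_n=\delta_n$.

If $r>1$, then $\omega_n^{r-1}\sqrt{\log M}\to0$ by C3. Hence $\delta_n^r=O(\alpha_n)$, and C8 applies. If $r=1$, we need $N\lambda_n\gg N^{-2}+N\log M/M$. The first term is covered by C8 and the second by $\lambda_n\gg\log M/M$. Finally, C8 implies $\lambda_n\gg N^{-3}$, which gives the latter inequality when $N^3\log M=O(M)$. ∎

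**Proof of Theorem 3.** We bound $\|\pi\|$ one pair at a time, using (S3) and $r\ge1$. If $E^{ij}$ is empty, then $|\rho^{ij}|\ge c$ and $\pi_a\le C\kappa_n^2$.

Otherwise, $\pi_a=0$ when $\xi_h\in E^{ij}$. Since $\kappa_n\gg1/N$, for each integer $k\ge0$ at most $CN\kappa_n$ indices $h$ satisfy
$$
k\kappa_n<\mathrm{dist}(\xi_h,E^{ij})\le(k+1)\kappa_n.
$$
For these indices, C6 gives $\pi_a\le C\kappa_n/(1+k)$. Summing the squares yields $N^{-1}\|\pi\|^2\le C\kappa_n^3$, and Theorem 1(c) gives the upper bound.

For the lower bound, C5 and (3.2) show that $\hat\rho^{ij}$ vanishes on an interval of length $cb_n$ that adjoins $E^{ij}$ from outside. By C6, the integral of $(\rho^{ij})^2$ over this interval is at least a constant multiple of $b_n^3$. ∎

### S3. Verification of the examples

Minimality in each coordinate gives
$$
|\nabla_aL(\hat\beta)|\le V_a. \tag{S4}
$$
In Examples 1 and 2 we have $E=I$, so $E\subset\hat E$ means $\hat\beta=0$. In these two examples, $\nabla_hL(0)=-2\,\mathbb S(B_hY_1Y_2)$.

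*Example 1.* Here $\alpha_n\asymp M^{-1/4}$ and $\delta_n\asymp M^{-1/4}\sqrt{\log M}$, so C8 holds. We have $H\tilde\beta=-\nabla L(0)$, and $\|\tilde\beta\|_\infty=O_p(\delta_n)$ by Theorem 1. If $\hat\beta=0$ and $\|\tilde\beta\|_\infty\le1$, then (S4) gives
$$
\tilde\beta_a(H\tilde\beta)_a\le|\tilde\beta_a|V_a\le2N\lambda_n .
$$
On the event of Lemma 2, Lemma 1 then yields $\|\nabla L(0)\|_\infty^2\le CN\lambda_n=o(\omega_n^2)$.

On the other hand, condition on all $T_s$ and $Y_{s1}$. The variables $\nabla_hL(0)$ with $h$ even are then independent and centered normal. Their variances $4(N/M)\,\mathbb S(B_h^2Y_1^2)$ are at least $cN/M$ with high probability, by (S1) and (2.1). Their maximum therefore exceeds $c\sqrt{N\log N/M}\asymp\omega_n$ with high probability. Hence $P(\hat\beta=0)\to0$. SCAD has the same slope at zero as the case $r=0$, so the same necessary condition for $\hat\beta=0$ fails.

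*Example 2.* By C8, $V_a\le2N\lambda_n/\alpha_n\to0$. With high probability, some observation $s$ has $R_s^2\ge M^{3/(4l)}$. Choose $h$ with $B_h(T_s)\ge1/2$. Reversing the sign $\varepsilon_{s1}$ changes $\nabla_hL(0)$ by at least $2(N/M)R_s^2\ge2M^{1/(4l)}$. By (S4), for large $n$ at most one of these two equally likely signs allows $\hat\beta=0$.

*Example 3.* Here $\alpha_n\asymp\delta_n\asymp N^{-1}$, so C8 holds, and C9 holds with $\zeta_n=\delta_n$. For large $n$ we have $b_n=\kappa_n\ge N^{-7/12}$. The lower bound in Theorem 3 applies.

*Example 4.* Conditions C8 and C9 hold with $\zeta_n=\alpha_n$, and $\kappa_n^{3/2}=\alpha_n^{9/8}$. Put $z=1+\omega_n$. Since the B-splines sum to one,
$$
\frac1N\sum_h\nabla_hL(\beta^0)=\frac{z^2+2z^{-2}}2-\frac{z+2z^{-1}}M\sum_sY_{s1}Y_{s2}=-\frac{\omega_n}2+o_p(\omega_n).
$$
By (S4), $\|\nabla L(\hat\beta)\|_\infty\le CN\lambda_n=o(\omega_n)$, and this also holds with zero weights. Thus, with high probability,
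$$
\|H(\hat\beta-\beta^0)\|=\|\nabla L(\hat\beta)-\nabla L(\beta^0)\|\ge c\sqrt N\,\omega_n .
$$
Since $g_{\beta^0}=\rho$, Lemma 2 and (2.1) give $\|\hat\rho-\rho\|_2\ge c\omega_n$. ∎
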